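\documentclass[10pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Kmin}{K_{\min}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{Optimizing Fairness in Noisy Quantum Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
The individual fairness of a quantum decision model is measured by its Lipschitz constant, and noise is known to lower this constant. We ask how much fairness a given noise can provide when all gates may be chosen freely. For Pauli noise in any number of layers, with fault patterns of probabilities $q_j$, we prove that the least Lipschitz constant is asymptotic to
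\[\kappa(q)=\min_{u\geq0}\Big\{2u+\sum_j\Big(\sqrt{u^2+q_j^2}-u\Big)\Big\},\]
provided that the numbers of measured and of unmeasured qubits both exceed the collision entropy of $q$ by a growing margin. Neither condition can be dropped. For example, if each of $n$ qubits is depolarized once at a fixed rate $0<p\leq0.09$ and half of the qubits are measured, the optimum is $(2+o(1))(1-\frac32p+\frac34p^2)^{n/2}$. With the same noise, the constant of every Clifford or classical reversible circuit tends to $1$. The proof combines a lower bound valid for all gates with an estimate on weighted sums of exponentially many Pauli conjugates of a random projection. These two results also show that the best error of a metric uncertainty relation with $R$ bases is asymptotically $1/\sqrt R$.
\end{abstract}

\section{Introduction}

\textbf{Fairness in Quantum Machine Learning}: A quantum decision model sends a state describing an individual through a noisy circuit and then measures it. The model is individually fair if similar individuals receive similar outcome distributions~\cite{dwork}. Guan, Fang and Ying~\cite{gfy} showed that this property is governed by one number, the Lipschitz constant $K^*\in[0,1]$ of the model with respect to the trace distance. A smaller constant means a fairer model. They expressed $K^*$ through eigenvalues and turned the expression into a verification algorithm.

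\textbf{Noise as a Resource}: A noiseless circuit followed by a nontrivial projective measurement has $K^*=1$. Any fairness of such a model therefore comes from its noise, and it is proved in~\cite{gfy} that global depolarizing noise of rate $p$ multiplies $K^*$ by $1-p$. For local noise, the gain depends on the gates. In the experiments of~\cite{gfy}, noise of rate $10^{-2}$ on each of $27$ qubits leaves $K^*$ above $0.97$, which is about what $8$ or $9$ noisy qubits achieve. Since the noise comes from the hardware and the gates come from training, it is natural to ask: \emph{how fair can a model with given noise be made by choosing its gates?}

\textbf{Contributions of This Paper}: We answer this question for Pauli noise, which includes every type of noise tested in~\cite{gfy}, and for models with many outcomes, such as those returning a score or a recommendation. Let $q$ be the distribution of fault patterns and $H=-\log_2\sum_jq_j^2$ its collision entropy. Suppose that $\ell$ of the $n$ qubits are measured. We show that the least Lipschitz constant is
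\[\Kmin=\big(1+O(2^{-2\Delta/7})\big)\,\kappa(q)\qquad\text{whenever }\Delta=\min\{\ell,n-\ell\}-H\geq0,\]
with an absolute implied constant (Theorem~\ref{thm:main}). The work has three parts:
\begin{enumerate}
\item[(1)] \textit{\textbf{Lower Bound}}: No choice of gates brings $K^*$ below $\kappa(q)(1-4\cdot2^{-(\ell-H)/3})$. Thus a fairness requirement can be refuted from the noise alone, before any training. A version of this bound holds for every quantum channel.
\item[(2)] \textit{\textbf{Optimal Models}}: Suitable Clifford gates between the noise layers, followed by one Haar-random gate, attain the bound asymptotically. The error is small relative to $\kappa(q)$ even when $\kappa(q)$ is exponentially small in $n$.
\item[(3)] \textit{\textbf{Case Studies}}: We evaluate the optimum for independent local noise and show that Clifford and classical circuits can be exponentially far from it. We also find the sharp constant in the metric uncertainty relations of Fawzi, Hayden and Sen~\cite{fhs}.
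\end{enumerate}

\subsection{Related Works and Challenges}

\textbf{Upper versus Lower Bounds:} Later work bounds $K^*$ from above by contraction and Doeblin coefficients~\cite{nw,ghnw}, or searches numerically for fair deployments of a trained model~\cite{justq}. Computing the constant of a given measurement is NP-hard~\cite{dfkr}. We know of no earlier determination of its minimum over the gates. The measurement plays an essential role in this minimum: after a few layers of weak unital noise, typical output \emph{states} are still almost perfectly distinguishable~\cite{isf}.

{\vskip 3pt}

\textbf{Graphs and Frames versus Decision Models:} The expression $\kappa(q)$ is due to Akemann and Ostrand~\cite{ao}, who proved that it is the norm of a weighted sum of free group generators. Our lower bound is thus a relative of the Alon--Boppana bound for graphs~\cite{nilli} and for quantum expanders~\cite{hastings}. The closest results concern random subsets of a frame. Haikin, Zamir and Gavish~\cite{hzg} bound their moments of order up to four from below by the free values, and Kunisky~\cite{kunisky} gives conditions for convergence to the free law. The Jacobi polynomials in~\cite{mss} control one extreme eigenvalue for rank-one summands. Here the summands have arbitrary rank and the faults have very unequal probabilities, so the answer cannot be read from the redundancy of a frame. We use the resolvent and its rank-one updates, as in the barrier method~\cite{bss}, with one multiplier for each fault pattern and a bound on the influence of single outcomes.

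{\vskip 3pt}

\textbf{Fixed versus Growing Noise:} If the noise and the measurement are fixed while $n\to\infty$, the upper bound can be derived from strong asymptotic freeness~\cite{cm} and~\cite{ao}; see~\cite{anv} for the limiting spectra of such matrices. Quantitative results exist for fixed polynomials in Haar unitaries~\cite{parraud} and for Gaussian matrices~\cite{bbvh}. Noise on every qubit instead gives a sum of up to $4^n$ dependent projections, whose spectrum has exponentially small width. We follow the resolvent strategy of Haagerup and Thorbj{\o}rnsen~\cite{ht} and prove a stability estimate that does not depend on the number of terms.

{\vskip 3pt}

\textbf{Fairness versus Uncertainty:} That random unitaries and a little randomness can flatten the outcome distribution of every input is the phenomenon behind information locking. Fawzi, Hayden and Sen~\cite{fhs} obtained error $\epsilon$ with $\epsilon^{-2}\operatorname{polylog}(1/\epsilon)$ bases, and Adamczak~\cite{adamczak} reduced this to $O(\epsilon^{-2})$. We show that the leading constant is $1$ and that no family of bases does better.

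\section{Noisy Quantum Decision Models}

In this section, we recall the framework of~\cite{gfy} and describe the noise. We work with $n$ qubits and write $N=2^n$ and $\tau=\frac1N\tr$. The letters $C$ and $c$ denote positive absolute constants, whose values may change between occurrences.

{\vskip 3pt}

\textbf{Models and Fairness:} A \emph{quantum decision model} $\cA=(\cE,\{\Pi_i\}_{i\in\cO})$ consists of a channel $\cE(\rho)=\sum_jE_j\rho E_j^\dagger$ on the $n$ qubits and a measurement, which in this paper is projective. Its output on a state $\rho$ is the distribution $\cA(\rho)=\{\tr(\Pi_i\cE(\rho))\}_{i\in\cO}$. Let $D$ be the trace distance and $d$ the total variation distance. For $0<\epsilon,\delta\leq1$, the model is \emph{$(\epsilon,\delta)$-fair} if $D(\rho,\sigma)\leq\epsilon$ implies $d(\cA(\rho),\cA(\sigma))\leq\delta$. Its \emph{Lipschitz constant} $K^*$ is the least $K$ such that $d(\cA(\rho),\cA(\sigma))\leq KD(\rho,\sigma)$ for all states $\rho,\sigma$.

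\begin{theorem}[{\cite[Theorems 1 and 3]{gfy}}]\label{thm:gfy}
A model is $(\epsilon,\delta)$-fair if and only if $\delta\geq K^*\epsilon$. With $W_i=\sum_jE_j^\dagger\Pi_iE_j$ and $M_A=\sum_{i\in A}W_i$,
\[K^*=\max_{A\subseteq\cO}\,[\lmax(M_A)-\lmin(M_A)].\]
\end{theorem}
Since $M_A+M_{\cO\setminus A}=I$, we may also write
\begin{equation}\label{eq:K}
K^*=\max_{A\subseteq\cO}\,[\lmax(M_A)+\lmax(M_{\cO\setminus A})-1].
\end{equation}

\textbf{Pauli Noise:} Let $P_x$ range over the $4^n$ tensor products of the matrices $I,X,Y,Z$. We fix $L\geq1$ noise layers $\cE_k(\rho)=\sum_xq^{(k)}_xP_x\rho P_x$, where each $q^{(k)}$ is a probability distribution. A layer may act on one qubit or on all of them, and its errors may be correlated. The gates are arbitrary $n$-qubit unitaries $V_0,\ldots,V_L$, and the circuit is
\[\cE=\cV_L\circ\cE_L\circ\cdots\circ\cV_1\circ\cE_1\circ\cV_0,\qquad\cV_k(\rho)=V_k\rho V_k^\dagger.\]
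A \emph{fault pattern} $j=(x_1,\ldots,x_L)$ has probability $q_j=\prod_kq^{(k)}_{x_k}$. The Kraus matrices of $\cE$ are $E_j=\sqrt{q_j}\,U_j$, where $U_j=V_LP_{x_L}\cdots V_1P_{x_1}V_0$. We put
\[\nu=\Big(\sum_jq_j^2\Big)^{1/2},\qquad H=-\log_2\nu^2.\]

\textbf{Measurement:} Unless stated otherwise, the first $\ell\geq1$ qubits are measured in the computational basis. There are then $m=2^\ell$ outcomes, and $\tau(W_i)=1/m$ for each of them.

\section{Defining Optimal Fairness}

We can now state the problem studied in this paper.

\begin{problem}[Optimal Fairness Problem]
Given the noise layers and $\ell$, determine the minimum $\Kmin$ of $K^*$ over all gates $V_0,\ldots,V_L$.
\end{problem}

By Theorem~\ref{thm:gfy}, an $(\epsilon,\delta)$-fair model with this noise exists exactly when $\delta\geq\Kmin\epsilon$. The answer will be given in terms of the following quantity from~\cite{ao}.

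\begin{definition}[Akemann--Ostrand Norm]
For a finite nonzero vector $q$ with nonnegative entries, let
\begin{equation}\label{eq:kappa}
\kappa(q)=\min_{u\geq0}\Big\{2u+\sum_j\Big(\sqrt{u^2+q_j^2}-u\Big)\Big\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:kappa}
With $\nu=\|q\|_2$ and $q_{\max}=\max_jq_j$, we have
\begin{equation}\label{eq:dual}
\kappa(q)=\max\Big\{2\sum_jq_j\sqrt{r_j(1-r_j)}\ :\ r_j\geq0,\ \sum_jr_j\leq1\Big\}
\end{equation}
and $\max\{\nu,\,2\sqrt{\nu^2-q_{\max}^2}\}\leq\kappa(q)\leq2\nu$.
\end{lemma}
\begin{proof}
The substitution $r=(1-\cos\theta)/2$ gives
\[\max_{0\leq r\leq1}\Big[2q_j\sqrt{r(1-r)}-2ur\Big]=\sqrt{u^2+q_j^2}-u.\]
So (\ref{eq:kappa}) is the Lagrange dual of the concave, strictly feasible program (\ref{eq:dual}), and the two values agree. The lower bounds come from $r_j=q_j^2/(2\nu^2)$ and $r_j=q_j^2/\nu^2$. The upper bound is the Cauchy--Schwarz inequality. \qed
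\end{proof}

\begin{example}
If $q$ is uniform on $R\geq2$ patterns, then $r_j=1/R$ is optimal and $\kappa(q)=2\sqrt{R-1}/R$. One completely depolarized qubit has $R=4$ and $\kappa(q)=\sqrt3/2$. A single bit flip of any rate has $\kappa(q)=1$, as $r=(\frac12,\frac12)$ shows.
\end{example}

\section{Characterizing Optimal Fairness}

In this section, we bound $\Kmin$ from below using (\ref{eq:dual}) and from above using (\ref{eq:kappa}), and then combine the two bounds.

\subsection{A Lower Bound for All Gates}

We do not search for the best set $A$ in (\ref{eq:K}), because a random set already has a large enough eigenvalue.

\begin{lemma}\label{lem:lower}
Let $W_i=\sum_{v\in F_i}\proj v$ for $i\in\cO$, where the $F_i$ are finite families of vectors in $\mathbb C^N$. Assume that $\sum_iW_i=I$ and $\tau(W_i)\leq\mu$ for all $i$. Let $0<t<\Lambda\leq1$, and suppose that numbers $\alpha_v\in[0,1]$, one for each vector, satisfy
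\begin{equation}\label{eq:cert}
\sum_v\alpha_v\proj v\geq\Lambda I,\qquad\sum_v\Big(\sqrt{(1-t)\alpha_v}-\sqrt{t(1-\alpha_v)}\Big)^2\leq N.
\end{equation}
If $A$ contains each outcome independently with probability $t$, then
\[\Ex\,\lmax(M_A)\geq\Lambda-\Big(12\,\frac{1-t}{t}\,\Lambda(\Lambda-t)\mu\Big)^{1/3}.\]
\end{lemma}
\begin{proof}[Outline]
For a set whose largest eigenvalue is below $\Lambda$, we compare the resolvents with and without one outcome. Condition (\ref{eq:cert}) shows that such sets can be likely only if single outcomes have a large total influence on $\lmax$. This total influence is at most $1/t$. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

The resulting bound does not require Pauli noise.

\begin{theorem}\label{thm:lower}
Let $\cA$ consist of any channel, with Kraus matrices $E_j$, and any projective measurement. Put $\mu=\max_i\cA(I/N)_i$. Suppose that $\kappa>0$ and that numbers $r_j\geq0$ with $\sum_jr_j\leq1$ satisfy
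\[2\sum_j\sqrt{r_j(1-r_j)}\,E_j^\dagger E_j\geq\kappa I.\]
Then $K^*\geq\kappa-4(\kappa\mu)^{1/3}$. In particular, for Pauli noise,
\[\Kmin\geq\kappa(q)-4\big(2^{-\ell}\kappa(q)\big)^{1/3}.\]
\end{theorem}
\begin{proof}
Let $F_i$ consist of the vectors $E_j^\dagger\ket b$, for all $j$ and all $\ket b$ in an orthonormal basis of the range of $\Pi_i$. Each $j$ contributes $N$ vectors in total, and we give them the value $\alpha_v=\frac12+\sqrt{r_j(1-r_j)}$. For $t=\frac12$, such a vector adds $\frac12-|\frac12-r_j|\leq r_j$ to the second sum in (\ref{eq:cert}). So (\ref{eq:cert}) holds with $\Lambda=(1+\kappa)/2\leq1$. The sets $A$ and $\cO\setminus A$ have the same distribution, and hence (\ref{eq:K}) and Lemma~\ref{lem:lower} give
\[K^*\geq2\,\Ex\,\lmax(M_A)-1\geq\kappa-2(6\kappa\mu)^{1/3}\geq\kappa-4(\kappa\mu)^{1/3}.\]
For Pauli noise, $E_j^\dagger E_j=q_jI$ and $\mu=2^{-\ell}$, and we take $r$ optimal in (\ref{eq:dual}). \qed
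\end{proof}

\subsection{Gates Attaining the Bound}

For one noise layer followed by a gate $V$, the matrix $M_A$ is a weighted sum of Pauli conjugates of a single projection. We bound its largest eigenvalue for random $V$. For use in Section~\ref{sec:ur}, the projection is allowed to depend on the Pauli matrix.

\begin{lemma}\label{lem:upper}
Let $q$ be a distribution on the Pauli matrices $P_x$ such that $\nu=\|q\|_2$ satisfies $N\nu^4\geq1$. Let $\Pi^x$ be projections, and put $t_x=\tau(\Pi^x)$, $\bar t=\sum_xq_xt_x$ and $c_x=1-2t_x$. For $u\geq0$, let
\[b_x(u)=\frac12\Big(\sqrt{u^2-2uc_xq_x+q_x^2}-u+c_xq_x\Big),\qquad\Phi(u)=u+\sum_xb_x(u).\]
Then $\min_{u\geq0}\Phi(u)\leq\nu$, and for a Haar-random unitary $V$,
\[\Ex\,\lmax\Big(\sum_xq_xP_xV^\dagger\Pi^xVP_x\Big)\leq\bar t+\min_{u\geq0}\Phi(u)+C\nu(N\nu^4)^{-1/7}.\]
\end{lemma}
\begin{proof}[Outline]
Invariance of the Haar measure gives one equation for the expected resolvent for each $x$. Traces involving two different Pauli matrices have mean zero by symmetry. What remains is a small perturbation of a fixed-point equation, which is contractive in a weighted $\ell_1$ norm to the right of $\bar t+\min\Phi$. The expected resolvent is therefore close to a holomorphic function there, and this excludes eigenvalues. The full proof is in Appendix~\ref{app:upper}.
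\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $H\leq n/2$. There are Clifford gates $V_0,\ldots,V_{L-1}$ such that, with probability at least $1-2^{-m}$ over a Haar-random $V_L$,
\[K^*\leq\kappa(q)+C\nu\,2^{-(n-2H)/7}+20\cdot2^{-(n-\ell)/2}.\]
\end{theorem}
\begin{proof}[Outline]
Clifford gates merge the layers into one Pauli channel, and they can be chosen so that different fault patterns rarely produce the same error. We apply Lemma~\ref{lem:upper} to $A$ and to $\cO\setminus A$, and control all $2^m$ sets by concentration of measure. The full proof is in Appendix~\ref{app:thm}.
\end{proof}

\subsection{The Optimal Lipschitz Constant}

The two bounds give our main result.

\begin{theorem}\label{thm:main}
For any Pauli noise layers, if $\Delta=\min\{\ell,n-\ell\}-H\geq0$, then
\[1-4\cdot2^{-\Delta/3}\ \leq\ \frac{\Kmin}{\kappa(q)}\ \leq\ 1+C\,2^{-2\Delta/7}.\]
\end{theorem}
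\begin{proof}
By Lemma~\ref{lem:kappa}, $\kappa(q)\geq\nu=2^{-H/2}$. Hence both $2^{-\ell}$ and $2^{-(n-\ell)}$ are at most $2^{-\Delta}\kappa(q)^2$. Moreover, $n-2H\geq2\Delta\geq0$. Insert these inequalities into Theorems~\ref{thm:lower} and~\ref{thm:upper}. \qed
\end{proof}

The next proposition shows that, for general Pauli noise, the range $H\leq\ell\leq n-H$ cannot be widened at either end by more than a bounded number of qubits.

\begin{proposition}\label{prop:range}
Let the noise be one layer of independent bit flips of rate $1/2$ on the first $k$ qubits, so that $H=k$.
\begin{enumerate}
\item If $\ell\leq H$, then $\Kmin=0$.
\item If $\ell>H$, then $\Kmin/\kappa(q)\geq c\,2^{(\ell-(n-H))/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:range}.
\end{proof}

\section{Case Studies}

In this section, we apply the results to three settings. All values are obtained analytically.

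\subsection{Independent Local Noise}

Depolarizing noise of rate $p$ maps a qubit state $\rho$ to $(1-p)\rho+pI/2$. Its Pauli probabilities are $(1-\frac{3p}4,\frac p4,\frac p4,\frac p4)$, and their squares sum to $1-\frac32p+\frac34p^2$.

\begin{corollary}\label{cor:local}
Let each qubit be hit once, independently, by noise of a fixed rate $p>0$. Let $\ell=\lfloor n/2\rfloor$ and $n\to\infty$.
\begin{enumerate}
\item For depolarizing noise with $p\leq0.2$,
\[\Kmin=(2+o(1))\big(1-\tfrac32p+\tfrac34p^2\big)^{n/2}.\]
\item For bit flip, phase flip or bit-phase flip noise with $p\leq0.17$,
\[\Kmin=(2+o(1))\big(1-2p+2p^2\big)^{n/2}.\]
\end{enumerate}
\end{corollary}
\begin{proof}
In each case the displayed power is $\nu$, and its base exceeds $2^{-1/2}$. So $H/n$ is a constant below $1/2$ and $\Delta\to\infty$. Also $q_{\max}/\nu\to0$, so that $\kappa(q)=(2+o(1))\nu$ by Lemma~\ref{lem:kappa}. Now apply Theorem~\ref{thm:main}. \qed
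\end{proof}

The lower bound has explicit constants and is informative at small sizes.

\begin{example}
Take one depolarizing layer with $n=27$ and $p=10^{-2}$. The fault-free pattern has probability $q_0=0.9925^{27}$, and each of the $81$ single faults has probability $q_1=0.0025\cdot0.9925^{26}$. Setting $r=1/2$ for the former and $r=1/162$ for the latter gives $\kappa(q)\geq q_0+\sqrt{161}\,q_1>0.842$. By Theorem~\ref{thm:lower}, every model with this noise that measures at least $20$ qubits has $K^*>0.8$.
\end{example}

\subsection{Clifford and Classical Circuits}

The last gate in Theorem~\ref{thm:upper} cannot in general be replaced by a Clifford gate.

\begin{proposition}\label{prop:clifford}
If all gates are Clifford gates, or all are permutation matrices, then $K^*\geq\sum_j\max\{q_j-2^{-\ell},0\}$.
\end{proposition}
\begin{proof}
Let $\ket\psi=(V_L\cdots V_0)^\dagger\ket{0\cdots0}$. In both cases, each $U_j\ket\psi$ is a computational basis vector up to a phase, so the pattern $j$ determines the outcome. Let $J=\{j:q_j>2^{-\ell}\}$, and let $A$ be the set of outcomes produced by the patterns in $J$. Then $\lmax(M_A)\geq\sum_{j\in J}q_j$, while $\lmin(M_A)\leq\tau(M_A)\leq2^{-\ell}|J|$. \qed
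\end{proof}

For depolarizing noise with $p\leq0.09$, the Shannon entropy of the error on one qubit is below $1/2$ bit. In the setting of Corollary~\ref{cor:local}, the law of large numbers then shows that the bound of Proposition~\ref{prop:clifford} tends to $1$. These circuits gain no fairness in the limit, although the same noise allows an exponentially small Lipschitz constant.

\subsection{Metric Uncertainty Relations}\label{sec:ur}

For unitaries $U_1,\ldots,U_R$, let $p_{k,\psi}$ be the distribution obtained by measuring the first $\ell$ qubits of $U_k\ket\psi$. The best error of a metric uncertainty relation with $R$ bases~\cite[Definition 2.1]{fhs} is
\[\epsilon^*(R)=\min_{U_1,\ldots,U_R}\ \max_{\psi}\ \frac1R\sum_{k=1}^Rd(p_{k,\psi},\mathrm{uniform}).\]

\begin{theorem}\label{thm:ur}
For all $R\geq2$ and $1\leq\ell\leq n$,
\[\epsilon^*(R)\geq\frac{1-4\cdot2^{-\ell/3}}{\sqrt R}.\]
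If moreover $2^{n-\ell}\geq R^2$, then
\[\epsilon^*(R)\leq\frac{1+C\,(R^2/2^{n-\ell})^{1/7}}{\sqrt R}.\]
\end{theorem}
\begin{proof}[Outline]
We treat the index $k$ as a part of the outcome. The first bound follows from Lemma~\ref{lem:lower} with $t=(1-R^{-1/2})/2$. The second follows from Lemma~\ref{lem:upper} with $U_k=VP_k$. The full proof is in Appendix~\ref{app:ur}.
\end{proof}

So for fixed $R\geq2$, and with enough measured and unmeasured qubits, error $\epsilon$ is achievable if $R>1/\epsilon^2$ and is impossible if $R<1/\epsilon^2$.

\section{Conclusion}

We determined how much fairness a given Pauli noise can provide to a quantum decision model with many outcomes. When the measured and unmeasured registers are both larger than the collision entropy of the noise by a growing margin, the least Lipschitz constant is asymptotic to the Akemann--Ostrand norm of the fault distribution.

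The lower bound applies to every trained model, whatever its size or accuracy. The upper bound uses a Haar-random gate and places no requirement on accuracy. It remains open whether circuits of polynomial size can reach the optimum, and how the optimum changes when a prescribed accuracy must be kept. We have also not determined $\Kmin$ outside the range of Theorem~\ref{thm:main}, and in particular for binary decisions.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
Write $f(A)=\lmax(M_A)$, which is increasing in $A$. Fix a real number $y<\Lambda$, and put $\gamma=(\Lambda-y)/2$ and $\lambda=y+\gamma$. Call a set $A$ \emph{low} if $f(A)\leq y$. Subsets of low sets are low. Define $G_A=(\lambda I-M_A)^{-1}$ if $A$ is low, and $G_A=0$ otherwise. Then $0\leq G_A\leq I/\gamma$ and
\[\tr(G_AM_A)=\lambda\tr G_A-N\mathbf1[A\text{ is low}].\]
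The first condition in (\ref{eq:cert}) gives $\sum_v\alpha_v\bra vG_A\ket v\geq\Lambda\tr G_A$. Subtracting, we obtain
\begin{equation}\label{eq:basic}
\gamma\tr G_A+N\mathbf1[A\text{ is low}]\leq\sum_i\sum_{v\in F_i}\big(\alpha_v-\mathbf1[i\in A]\big)\bra vG_A\ket v.
\end{equation}

Fix $i$ and $v\in F_i$, and condition on $B=A\setminus\{i\}$. Put
\[a_0=\bra vG_B\ket v,\quad a_1=\bra vG_{B\cup\{i\}}\ket v,\quad k_0=\sqrt{(1-t)\alpha_v},\quad k_1=\sqrt{t(1-\alpha_v)}.\]
The term of $v$ in (\ref{eq:basic}) has conditional expectation $k_0^2a_0-k_1^2a_1$. There are three cases.
\begin{itemize}
\item \emph{$B\cup\{i\}$ is low.} Then $G_B^{-1}\geq G_{B\cup\{i\}}^{-1}+\proj v$. The Sherman--Morrison formula gives $a_0\leq a_1/(1+a_1)$, that is, $(1-a_0)(1+a_1)\geq1$. By the inequality of arithmetic and geometric means,
\[k_0^2a_0-k_1^2a_1=k_0^2+k_1^2-k_0^2(1-a_0)-k_1^2(1+a_1)\leq(k_0-k_1)^2.\]
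\item \emph{$B$ is low and $B\cup\{i\}$ is not.} The term is at most $(1-t)a_0$. The sum over $v\in F_i$ is therefore at most $(1-t)\tr(G_BW_i)\leq(1-t)N\mu/\gamma$.
\item \emph{$B$ is not low.} The term is zero.
\end{itemize}
For each $i$, the first case has probability at most $\Pr[A\text{ is low}]$. By the second condition in (\ref{eq:cert}), its total contribution is at most $N\Pr[A\text{ is low}]$. So taking expectations in (\ref{eq:basic}) yields
\[\gamma^2\,\Ex\,\tau(G_A)\leq(1-t)\mu\sum_i\Pr\big[f(A\setminus\{i\})\leq y<f(A\cup\{i\})\big].\]

For low $A$, Jensen's inequality gives $\tau(G_A)\geq1/(\lambda-\tau(M_A))\geq1/(\Lambda-\tau(M_A))$. We insert this bound and $\gamma=(\Lambda-y)/2$, and integrate over $y<\Lambda$. The result is
\begin{equation}\label{eq:integrated}
\frac1{12}\,\Ex\,\frac{(\Lambda-f(A))_+^3}{\Lambda-\tau(M_A)}\leq(1-t)\mu\sum_i\Ex\big[f(A\cup\{i\})-f(A\setminus\{i\})\big],
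\end{equation}
where $s_+=\max\{s,0\}$ and a fraction with numerator zero is read as zero.

If $\ket\psi$ is a unit eigenvector for the largest eigenvalue of $M_A$, then $f(A)-f(A\setminus\{i\})\leq\bra\psi W_i\ket\psi$ for each $i\in A$. Hence the sum in (\ref{eq:integrated}) equals
\[\frac1t\,\Ex\sum_{i\in A}\big[f(A)-f(A\setminus\{i\})\big]\leq\frac1t\,\Ex f(A).\]

Finally, let $\xi=\Lambda-f(A)$ and $\zeta=f(A)-\tau(M_A)\geq0$, so that $\Ex\xi+\Ex\zeta=\Lambda-t$. If $\Ex\xi\leq0$, there is nothing to prove. Otherwise $\Ex f(A)<\Lambda$, and
\[\frac{(\Ex\xi)^3}{\Lambda-t}\leq\frac{(\Ex\xi_+)^3}{\Ex\xi_++\Ex\zeta}\leq\Ex\,\frac{\xi_+^3}{\xi_++\zeta}\leq12\,\frac{1-t}t\,\mu\Lambda.\]
The first step holds because $s^3/(s+\Ex\zeta)$ increases with $s>0$. The second is H\"older's inequality, and the third is (\ref{eq:integrated}). This is the claimed bound on $\Ex\xi$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

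We use the following concentration inequality~\cite[Corollary 17]{mm}. If $V$ is a Haar-random $N\times N$ unitary and a real function $F$ is $a$-Lipschitz in the Hilbert--Schmidt norm, then for all $s>0$,
\begin{equation}\label{eq:conc}
\Pr[F(V)\geq\Ex F(V)+s]\leq e^{-Ns^2/(12a^2)}.
\end{equation}
In particular, a real or complex $a$-Lipschitz function has variance at most $Ca^2/N$.

\begin{proof}
Write
\[Q_x=V^\dagger\Pi^xV,\qquad M=\sum_xq_xP_xQ_xP_x,\qquad v_x=t_x(1-t_x)q_x^2,\]
and $\Lambda=\bar t+\min\Phi$. Note that $0\leq M\leq I$.

{\vskip 3pt}

\emph{Step 1: The function $\Phi$.} Let $s_x(u)=\sqrt{(u-c_xq_x)^2+4v_x}$. This is the square root in the definition of $b_x$, and $|u-q_x|\leq s_x\leq u+q_x$. Each $b_x$ is nonnegative, convex and nonincreasing. Direct calculation gives
\begin{equation}\label{eq:b}
s_x-b_x=u-c_xq_x+b_x\geq0,\qquad b_x(s_x-b_x)=v_x,
\end{equation}
and $b_x'=-b_x/s_x$ wherever $s_x>0$. For $u>0$, the inequality $\sqrt{u^2+a}\leq u+a/(2u)$ gives $b_x(u)\leq q_x^2/(4u)$. Thus $\Phi(\nu/2)\leq\nu$, which is the first claim. Since $\Phi(u)\geq u$, there is a minimizer $u_0\in[0,\nu]$.

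Fix $0<\gamma\leq1$ and put $\omega=1+\nu/\gamma$. Choose $u\in(u_0,u_0+\gamma)$ different from all $q_x$. From now on, $b_x$ and $s_x$ are evaluated at this $u$. By convexity $\Phi'(u)\geq0$, and so
\begin{equation}\label{eq:u}
\bar t+\Phi(u)\leq\Lambda+\gamma,\qquad\sum_x\frac{b_x}{s_x}\leq1,\qquad0<s_x\leq2\nu+\gamma.
\end{equation}

{\vskip 3pt}

\emph{Step 2: Equations for the resolvent.} For $z\notin\mathbb R$, define
\[G=(zI-M)^{-1},\quad G_{xy}=P_xGP_y,\quad g(z)=\Ex\,\tau(G),\quad h_x(z)=\Ex\,\tau(Q_xG_{xx}).\]
Assume that $\eta=\operatorname{Im}z>0$. For an anti-Hermitian matrix $B$, the substitution $V\mapsto Ve^{-sB}$ preserves the Haar measure. At $s=0$, it changes each $Q_y$ at the rate $[B,Q_y]$. Differentiating $\Ex[Q_xG_{xx}]$ therefore gives
\[\Ex\Big[[B,Q_x]G_{xx}+\sum_yq_yQ_xG_{xy}[B,Q_y]G_{yx}\Big]=0.\]
By linearity, this holds for every complex matrix $B$. We take $B=\ket a\bra b$, multiply on the right by $\ket b\bra a$, take the trace, and sum over the basis vectors $a,b$. For any matrices $S,S'$, we have $\sum_{a,b}\tr(S\ket a\bra bS'\ket b\bra a)=\tr S\,\tr S'$. Hence
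\begin{equation}\label{eq:loop}
h_x-t_xg+\sum_yq_y\,\Ex\big[\tau(Q_xG_{xy})\tau(Q_yG_{yx})-\tau(Q_xG_{xy}Q_y)\tau(G_{yx})\big]=0.
\end{equation}

For $y=x$, the four traces in (\ref{eq:loop}) have means $h_x,h_x,h_x,g$. For $y\neq x$, all four have mean zero. To see this, choose a Pauli matrix $P$ that anticommutes with $P_xP_y$. The substitution $V\mapsto VP$ conjugates every $Q_w$, and also $G$, by $P$. It sends $G_{xy}$ to $-PG_{xy}P$ and $G_{yx}$ to $-PG_{yx}P$, so each trace changes sign.

As functions of $V$, the matrices $Q_x$ and $M$ are $2$-Lipschitz and $G$ is $2\eta^{-2}$-Lipschitz in the Hilbert--Schmidt norm. Also $\|G\|\leq1/\eta$ and $|\tau(S)|\leq\|S\|_2/\sqrt N$. So each of the four traces is Lipschitz with constant $4(1+\eta)/(\eta^2\sqrt N)$. By the variance bound and the Cauchy--Schwarz inequality, (\ref{eq:loop}) becomes
\begin{equation}\label{eq:approx}
h_x-t_xg-q_xh_x(g-h_x)=e_x,\qquad|e_x|\leq\frac{C(1+\eta)^2}{N^2\eta^4}.
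\end{equation}

For a complex vector $\beta=(\beta_x)$, define
\[w(\beta)=z-\bar t-\sum_y\beta_y,\qquad\Gamma_x(\beta)=z-\bar t-c_xq_x-\sum_{y\neq x}\beta_y.\]
Since $\operatorname{Im}g<0$, we may set $\beta^*_x=q_x(h_x/g-t_x)$. The identity $zg-1=\sum_xq_xh_x$ says that $w(\beta^*)=1/g$. Multiplying (\ref{eq:approx}) by $q_x/g^2$ gives
\begin{equation}\label{eq:beta}
\beta_x^*\,\Gamma_x(\beta^*)=v_x+q_xe_x\,w(\beta^*)^2.
\end{equation}

{\vskip 3pt}

\emph{Step 3: A contraction.} Consider the strip and the set of vectors
\[\Omega=\{z:\Lambda+3\gamma<\re z<\Lambda+9\gamma\},\qquad\cB=\Big\{\beta:\sum_x(|\beta_x|-b_x)_+\leq\gamma\Big\}.\]
Let $z\in\Omega$, now possibly real, and let $\beta\in\cB$. From (\ref{eq:b}), (\ref{eq:u}) and $\min\Phi\leq\nu$, we get
\begin{equation}\label{eq:denoms}
\re\Gamma_x(\beta)\geq s_x-b_x+\gamma,\qquad\re w(\beta)\geq\gamma,\qquad|w(\beta)|\leq|\operatorname{Im}z|+11\omega\gamma.
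\end{equation}
Define $T(\beta)_x=v_x/\Gamma_x(\beta)$. Then $|T(\beta)_x|\leq b_x$, so $T$ maps $\cB$ into itself. With $a_x=v_x/(s_x-b_x+\gamma)^2$, all $\beta,\beta'\in\cB$ satisfy
\begin{equation}\label{eq:lip}
|T(\beta)_x-T(\beta')_x|\leq a_x\sum_{y\neq x}|\beta_y-\beta'_y|.
\end{equation}
Using (\ref{eq:b}) and then (\ref{eq:u}), we find
\[\theta:=\sum_x\frac{a_x}{1+a_x}\leq\sum_x\frac{b_x}{s_x+2\gamma}\leq\frac{2\nu+\gamma}{2\nu+3\gamma}\leq1-\frac1{2\omega}.\]
Introduce the norm $\|\beta\|_a=\sum_x|\beta_x|/(1+a_x)$, which is at most $\|\beta\|_1$. Dividing (\ref{eq:lip}) by $1+a_x$ and summing over $x$ gives
\begin{equation}\label{eq:contract}
\begin{aligned}
\|T(\beta)-T(\beta')\|_a&\leq\sum_y\Big(\theta-\frac{a_y}{1+a_y}\Big)|\beta_y-\beta_y'|\\
&\leq\|\beta-\beta'\|_a-\frac1{2\omega}\|\beta-\beta'\|_1.
\end{aligned}
\end{equation}
So $T$ is a contraction, uniformly in $z\in\Omega$. Its iterates starting from $0$ converge uniformly to a fixed point $\beta^0(z)$, which is holomorphic on $\Omega$ and satisfies $|\beta_x^0|\leq b_x$. The function $g_0=1/w(\beta^0)$ is holomorphic on all of $\Omega$. It satisfies $|g_0|\leq1/\gamma$ and $g_0(\bar z)=\overline{g_0(z)}$.

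{\vskip 3pt}

\emph{Step 4: Comparing $g$ with $g_0$.} Let $z\in\Omega$ with $\eta=\operatorname{Im}z>0$, and suppose that $\|\beta^*-\beta^0\|_1\leq\gamma$. Then $\beta^*\in\cB$. The triangle inequality for $\|\cdot\|_a$ and (\ref{eq:contract}) give
\[\|\beta^*-\beta^0\|_1\leq2\omega\|\beta^*-T(\beta^*)\|_1.\]
We bound the right-hand side by (\ref{eq:approx}), (\ref{eq:beta}) and (\ref{eq:denoms}), and obtain
\begin{equation}\label{eq:boot}
\|\beta^*-\beta^0\|_1\leq\gamma\,\varrho(\eta),\qquad\varrho(\eta)=\frac{C\omega^3(1+\eta/\gamma)^2(1+\eta)^2}{N^2\eta^4}.
\end{equation}
The function $\varrho$ is decreasing. Fix $\re z$ and some $\eta_0$ with $\varrho(\eta_0)<1$. The quantity $\|\beta^*-\beta^0\|_1$ is continuous in $\eta$, and we have just shown that it cannot equal $\gamma$ for any $\eta\geq\eta_0$. It tends to $0$ as $\eta\to\infty$, because $h_x/g\to t_x$ and $|\Gamma_x(\beta^0)|\to\infty$. It therefore stays below $\gamma$ for all $\eta\geq\eta_0$.

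Consequently, (\ref{eq:boot}) holds whenever $\varrho(\eta)<1$, and then $|g-g_0|\leq\varrho(\eta)/\gamma$ by (\ref{eq:denoms}). If $\varrho(\eta)\geq1$, we use the trivial bound $|g-g_0|\leq1/\eta+1/\gamma$. For $\eta\leq\gamma$, both cases give $|g-g_0|\leq2\varrho(\eta)/\eta$. Together with complex conjugation, this proves
\begin{equation}\label{eq:compare}
|g(z)-g_0(z)|\leq\frac{C\omega^3}{N^2|\operatorname{Im}z|^5}\qquad\text{for }z\in\Omega,\ 0<|\operatorname{Im}z|\leq\gamma.
\end{equation}

{\vskip 3pt}

\emph{Step 5: Excluding eigenvalues.} By rescaling a fixed bump function, choose a smooth $\varphi\geq0$ with compact support in $(\Lambda+3\gamma,\Lambda+9\gamma)$, equal to $1$ on $[\Lambda+4\gamma,\Lambda+8\gamma]$, and with $|\varphi^{(k)}|\leq C\gamma^{-k}$ for $k\leq6$. Let $\chi$ be a fixed smooth function with support in $[-1,1]$ that equals $1$ near $0$. The function
\[\tilde\varphi(s+\imath\eta)=\chi(\eta/\gamma)\sum_{k=0}^5\varphi^{(k)}(s)\frac{(\imath\eta)^k}{k!}\]
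extends $\varphi$ and has compact support in $\Omega$, of area at most $12\gamma^2$. It satisfies $|\bar\partial\tilde\varphi|\leq C|\eta|^5/\gamma^6$. The Cauchy--Pompeiu (Helffer--Sj\"ostrand) formula gives
\[\Ex\,\tau(\varphi(M))=-\frac1\pi\int_{\Omega}\bar\partial\tilde\varphi(z)\,g(z)\,d^2z.\]
The same integral with $g_0$ in place of $g$ vanishes, since $g_0$ is holomorphic on $\Omega$. By (\ref{eq:compare}), the expected number of eigenvalues of $M$ in $[\Lambda+4\gamma,\Lambda+8\gamma]$ is thus at most $C\omega^3/(N\gamma^4)$.

We apply this to those of $\gamma,2\gamma,4\gamma,\ldots$ that are at most $1$, and sum the geometric series. Since $M\leq I$ and $\Lambda\geq0$, we conclude that for every $\gamma>0$,
\[\Pr[\lmax(M)\geq\Lambda+4\gamma]\leq\frac{C(1+\nu/\gamma)^3}{N\gamma^4}.\]
Let $\gamma_0=\nu(N\nu^4)^{-1/7}$, so that $\gamma_0\leq\nu$ and $\gamma_0^7=\nu^3/N$. Integrating the tail bound over $\gamma\geq\gamma_0$ gives
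\[\Ex\,\lmax(M)-\Lambda\leq4\gamma_0+\frac{C\nu^3}{N\gamma_0^6}\leq C\gamma_0,\]
which is the second claim. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:thm}

\begin{proof}
The assumption $H\leq n/2$ means that $N\nu^4=2^{n-2H}\geq1$. We take $V_0=I$.

{\vskip 3pt}

\emph{One layer.} Let $L=1$ and $V=V_1$. For $A\subseteq\cO$, the matrix $M_A$ has the form in Lemma~\ref{lem:upper}, with every $\Pi^x$ equal to $\sum_{i\in A}\Pi_i$. Passing to the complement of $A$ replaces $\bar t$ by $1-\bar t$ and $c_x$ by $-c_x$. By concavity of the square root, the two corresponding values of $b_x(u)$ sum to at most $\sqrt{u^2+q_x^2}-u$. We use the minimizer $u$ of (\ref{eq:kappa}) for both sets, and obtain
\[\Ex\,\lmax(M_A)+\Ex\,\lmax(M_{\cO\setminus A})-1\leq\kappa(q)+C\nu(N\nu^4)^{-1/7}.\]
Each $\lmax(M_A)$ is a $2$-Lipschitz function of $V$. By (\ref{eq:conc}), it exceeds its mean by $10\sqrt{m/N}$ with probability at most $4^{-m}$. A union bound over the $2^m$ sets, together with (\ref{eq:K}), proves the theorem for $L=1$.

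{\vskip 3pt}

\emph{Several layers.} Let $V_1,\ldots,V_{L-1}$ be independent, uniformly random Clifford gates. Up to a phase, $U_j=V_LP_{x(j)}V_{L-1}\cdots V_1$ for some Pauli matrix $P_{x(j)}$. We claim that for $j\neq j'$,
\[\Pr[x(j)=x(j')]\leq\frac1{N^2-1}.\]
Let $k$ be the last layer in which $j$ and $j'$ differ, and let $x_k\neq x'_k$ be their errors in that layer. Let $P$ be the product of their two accumulated errors just before the gate $V_{k-1}$, with $P=I$ if $k=1$. Then $x(j)=x(j')$ if and only if $V_{k-1}PV_{k-1}^\dagger$ is proportional to $P_{x_k}P_{x_k'}$. This is impossible if $P$ is a multiple of $I$. Otherwise, conditionally on the earlier gates, $V_{k-1}PV_{k-1}^\dagger$ is uniform on the $N^2-1$ nontrivial Pauli matrices, up to a phase. This proves the claim.

We can therefore fix Clifford gates for which
\[\pi_0:=\sum_{j\neq j':\ x(j)=x(j')}q_jq_{j'}\leq\frac1{N^2-1}.\]
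A unitary applied to the input does not change $K^*$. So the model has the Lipschitz constant of a one-layer model with final gate $V_L$ and distribution $\hat q_x=\sum_{j:x(j)=x}q_j$. Moreover,
\[\nu^2\leq\|\hat q\|_2^2=\nu^2+\pi_0\leq2\nu^2.\]

It remains to compare $\kappa(\hat q)$ with $\kappa(q)$. Put $q'_x=(\sum_{j:x(j)=x}q_j^2)^{1/2}\leq\hat q_x$. The function $s\mapsto\sqrt{u^2+s}-u$ is concave and vanishes at $0$, so it is subadditive. Hence $\kappa(q')\leq\kappa(q)$ by (\ref{eq:kappa}). We also have $\|\hat q-q'\|_2^2\leq\|\hat q\|_2^2-\|q'\|_2^2=\pi_0$. By (\ref{eq:dual}) and the Cauchy--Schwarz inequality,
\[\kappa(\hat q)\leq\kappa(q')+2\sqrt{\pi_0}\leq\kappa(q)+4/N.\]
Since $1/N\leq N^{-1/4}\leq\nu(N\nu^4)^{-1/7}$, the one-layer case applied to $\hat q$ completes the proof. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:range}}\label{app:range}

\begin{proof}
If $\ell\leq k$, identity gates give the uniform outcome distribution on every input, so $\Kmin=0$.

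Let $\ell>k$. We may assume that $V_0=I$. The noise acts trivially on states supported on the subspace $S$ in which the first $k$ qubits equal $(\ket0+\ket1)/\sqrt2$. Put $r=2^{n-\ell}$ and $N'=\dim S=2^{n-k}\geq2r$. Let $W_i'$ be the compression of $V_1^\dagger\Pi_iV_1$ to $S$. These matrices have rank at most $r$, and their traces sum to $N'$.

Let $\ket\psi$ be a uniformly random unit vector in $S$. Comparing it with the maximally mixed state on $S$ gives
\[K^*\geq\frac12\sum_i\Psi(W_i'),\qquad\Psi(W)=\Ex\,\Big|\bra\psi W\ket\psi-\frac{\tr W}{N'}\Big|.\]
The function $\Psi$ is convex and invariant under unitary conjugation. We average $W_i'$ over the unitaries of an $r$-dimensional subspace containing its range. This shows that
\[\Psi(W_i')\geq\frac{\tr W_i'}r\,\Ex|\xi-\Ex\xi|,\]
where $\xi$ has the distribution $\mathrm{Beta}(r,N'-r)$. This distribution is log-concave, so its mean absolute deviation is at least an absolute constant times its standard deviation. Its variance is
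\[\frac{r(N'-r)}{N'^2(N'+1)}\geq\frac r{3N'^2}.\]
Thus $K^*\geq c/\sqrt r$ for all gates. The claim follows because $\kappa(q)\leq2\cdot2^{-H/2}$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:ur}}\label{app:ur}

\begin{proof}
Given $U_1,\ldots,U_R$, consider the $Rm$ matrices $W_{(k,i)}=U_k^\dagger\Pi_iU_k/R$. They sum to $I$, and each has normalized trace $1/(Rm)$. By the description of total variation distance through events,
\begin{equation}\label{eq:ur}
\max_\psi\frac1R\sum_kd(p_{k,\psi},\mathrm{uniform})=\max_A\,[\lmax(M_A)-\tau(M_A)],
\end{equation}
where $A$ ranges over all sets of pairs $(k,i)$.

For the lower bound, apply Lemma~\ref{lem:lower} to the $RN$ vectors $R^{-1/2}U_k^\dagger\ket b$, where $\ket b$ runs through the computational basis. Take $t=(1-R^{-1/2})/2$ and $\alpha_v=\Lambda=1-t$. Each term of the second sum in (\ref{eq:cert}) equals $(1-2t)^2=1/R$, so both conditions hold. For $R\geq2$, we have $(1-t)^2/t<5$. Since $\Ex\,\tau(M_A)=t$, the quantity (\ref{eq:ur}) is at least
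\[\frac1{\sqrt R}-\Big(\frac{60}{R^{3/2}m}\Big)^{1/3}\geq\frac{1-4m^{-1/3}}{\sqrt R}.\]

For the upper bound, take distinct Pauli matrices $P_1,\ldots,P_R$ and let $U_k=VP_k$ with $V$ Haar-random. Each $M_A$ has the form in Lemma~\ref{lem:upper}, with $q_k=1/R$ and $\Pi^k=\sum_{i:(k,i)\in A}\Pi_i$. Here $\bar t=\tau(M_A)$, $\nu=R^{-1/2}$ and $N\nu^4=N/R^2\geq1$. As $\min\Phi\leq\nu$, the lemma gives
\[\Ex\,\lmax(M_A)-\tau(M_A)\leq\frac{1+C(R^2/N)^{1/7}}{\sqrt R}.\]
By (\ref{eq:conc}) and a union bound over the $2^{Rm}$ sets, there is a $V$ for which every $\lmax(M_A)$ exceeds its mean by at most
\[10\sqrt{\frac{Rm}N}=\frac{10}{\sqrt R}\Big(\frac{R^2m}N\Big)^{1/2}.\]
Since $R^2m/N\leq1$, both error terms are at most $CR^{-1/2}(R^2m/N)^{1/7}$, as required. \qed
\end{proof}

\end{document}
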